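\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
  \newtheorem{THM}{Theorem}[section]
  \newtheorem{PROP}[THM]{Proposition}

\theoremstyle{definition}
  \newtheorem{DEF}[THM]{Definition}
  \newtheorem{EX}[THM]{Example}
  \newtheorem{ASSUMPTION}{Assumption}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newcommand{\CC}{\mathbf{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Vect}{\mathbf{Vect}}
\newcommand{\FdnVect}{\mathbf{FdnVect}}
\newcommand{\VNN}{\mathcal{VNN}}

\title{Universal approximation for coalgebras:\\A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

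\begin{document}
\maketitle

\begin{abstract}
  Ma\v sulovi\'c has shown that, when symmetry is described by coalgebras for a suitable functor,
  continuous equivariant maps can be approximated by equivariant vector neural networks with one hidden layer.
  We give a short proof of this theorem. We assemble a sequence of ordinary approximating networks
  into one continuous map with an extra real variable, and apply the functor to that map.
  The convergence of the symmetrized networks is then an instance of uniform continuity.
  The proof uses no Kan extension, no subcoalgebras and no operator norms. It applies to every compact set,
  and it dispenses with the hypothesis that the functor acts continuously on morphisms.
  We also prove the accompanying representability theorem, with an explicit formula in place of two Kan extensions.

  \medskip

  \noindent
  \textbf{Key Words and Phrases:} coalgebra, equivariant map, vector neural network, universal approximation
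\end{abstract}

\section{Introduction}

One aim of categorical deep learning~\cite{CDL} is to discuss the symmetries of a model without
first choosing a group. Coalgebras~\cite{Rutten} are a convenient language for this purpose: a group action is a coalgebra,
and the equivariant maps between two actions are the homomorphisms between the two coalgebras.
In this language Ma\v sulovi\'c~\cite{Mas} obtained a representability theorem and a universal approximation theorem (UAT).
The main purpose of this paper is to simplify the proof of the latter.

The prototype of the UAT is due to Yarotsky~\cite[Propositions 2.1, 2.2]{Yarotsky}, who approximates an equivariant map
by an ordinary network and averages the network over a compact group.
Categorical forms of symmetrization have been studied by Cornish~\cite{Cornish}, and Maruyama~\cite{Mar25,Mar26}
has proved equivariant UATs for other architectures. For the coalgebraic UAT \cite[Theorem~4.6]{Mas}
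the original proof is the only one we know of. It replaces the average by the operator
$$
  \Phi(f) = \gamma \circ E(f) \circ \alpha,
$$
where $E$ is the type functor, $\alpha$ is the coalgebra structure of the input space, and $\gamma$ is a left inverse
of the coalgebra structure of the output space. To control the error, the proof extends $E$ to all topological spaces by a Kan extension,
shows that $\Phi$ descends to an operator on a space of functions on a compact subcoalgebra, and uses the norm of that operator.
A calculation with biproducts then identifies the result as a vector network.

We keep Ma\v sulovi\'c's operator $\Phi$, together with his observation that it retracts the continuous maps onto the equivariant ones,
and replace the rest of the argument. A sequence of networks $f_n$ converging to $\phi$ can be viewed as a sequence of slices
of one continuous map $h(x,t)$. Since $E(h)$ is a morphism, it is continuous, and this forces $\Phi(f_n)$ to converge to $\Phi(\phi) = \phi$.
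Applying a functor to a whole parametrized family at once is a familiar device in the theory of product preserving functors on
manifolds~\cite[Chapter~VIII]{KMS}; what we add is that it removes the error analysis from the UAT.
The biproduct calculation disappears once a network is written as a sum of neurons, as in~\cite{Yarotsky}.

Section~\ref{sec.coalg} fixes the terminology. Section~\ref{sec.repr} contains a direct proof of the representability theorem
\cite[Theorem~3.5]{Mas}. Section~\ref{sec.UAT}, which does not depend on Section~\ref{sec.repr}, contains the proof of the UAT.
Each of the two statements in~\cite{Mas} needs a small correction: the empty functor has to be excluded from the first,
and the hidden neurons must be allowed a bias in the second. Examples~\ref{ex.empty} and~\ref{ex.bias} show that the statements are false otherwise.

\section{Coalgebras}
\label{sec.coalg}

Our notation is that of~\cite{Mas}. We write $\Set$ for sets with functions, $\Vect$ for real vector spaces with linear maps,
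and $\FdnVect$ for finite-dimensional real normed spaces with \emph{all continuous maps} as morphisms.

Given an endofunctor $F$ of a category $\CC$, an \emph{$F$-coalgebra} $(A, \alpha)$ consists of an object $A$ and a morphism
$\alpha : A \to F(A)$. A morphism $f : A \to B$ is an \emph{equivariant map} $(A, \alpha) \to (B, \beta)$ if
$$
  \beta \circ f = F(f) \circ \alpha.
$$
The $F$-coalgebras and the equivariant maps form a category $\CC_F$.

\begin{EX}
  For a group $G$ let $F(A) = A^G$. An action of $G$ on a set $A$ gives the coalgebra $\alpha(a) = (ga)_{g \in G}$.
  For two such coalgebras the displayed equation says that $g f(a) = f(ga)$ for all $g$ and $a$.
\end{EX}

\section{Representability}
\label{sec.repr}

In~\cite{Mas} a functor $\Set \to \Vect$ is called a \emph{linear representation}, a functor $\Set_F \to \Vect_E$ is called an
\emph{equivariant representation}, and either is \emph{nontrivial} if it is not constant.
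There is one functor $F$ for which no nontrivial equivariant representation can exist.

\begin{EX}\label{ex.empty}
  Let $F$ be the \emph{empty functor}, that is, $F(A) = \varnothing$ for all $A$.
  Then $\Set_F$ has one object and one morphism, so every functor defined on it is constant.
\end{EX}

\begin{THM}[cf.\ {\cite[Theorem 3.5]{Mas}}]\label{thm.repr}
  Let $V : \Set \to \Vect$ be a nontrivial linear representation, and let $F : \Set \to \Set$ be any functor other than the empty one.
  Then there are a functor $E : \Vect \to \Vect$ and a nontrivial equivariant representation $V^* : \Set_F \to \Vect_E$.
  Moreover, $V^*$ acts as $V$ on carriers and on morphisms.
\end{THM}
\begin{proof}
  Regard the elements of a set $A$ as maps $a : 1 \to A$ from a one-element set. Put
  $$
    U = \hom_{\Vect}(V(1), -) : \Vect \to \Set \qquad\text{and}\qquad E = VFU.
  $$
  The maps $\eta_A : A \to UV(A) : a \mapsto V(a)$ are natural in $A$ because $V$ is a functor. Define
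  $$
    V^*(A, \alpha) = \big(V(A), \; V(F(\eta_A) \circ \alpha)\big), \qquad V^*(f) = V(f).
  $$
  If $f : (A, \alpha) \to (B, \beta)$ is equivariant, then
  \begin{equation}\label{eq.lift}
    FUV(f) \circ F(\eta_A) \circ \alpha = F(\eta_B) \circ F(f) \circ \alpha = F(\eta_B) \circ \beta \circ f.
  \end{equation}
  Applying $V$ shows that $V(f)$ is equivariant, so $V^*$ is a functor.

  Some $F(A)$ is nonempty and maps to $F(1)$, so there is an $s \in F(1)$. Give every set $A$ the structure $\alpha_A(a) = F(a)(s)$.
  Every function $f : A \to B$ is equivariant for these structures, since $F(f)(\alpha_A(a)) = F(f \circ a)(s) = \alpha_B(f(a))$.
  Hence, if $V^*$ were constant, $V$ would be constant too.
\end{proof}

The functor $V^*$ is the standard lifting of $V$ along a natural transformation $VF \Rightarrow EV$
(see~\cite{HJ} and \cite[Lemma~3.3]{Mas}), here $VF\eta$.
If $V$ is faithful, as the free vector space functor is, then $V^*$ also detects equivariance.
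Indeed, equivariance of $V(f)$ then gives the second equality in~\eqref{eq.lift}.
For $B \ne \varnothing$ the injection $\eta_B$ has a left inverse, so $F(\eta_B)$ cancels and $f$ is equivariant;
for $B = \varnothing$ there is nothing to check.

\section{The Universal Approximation Theorem}
\label{sec.UAT}

As in~\cite{Mas}, the starting point is the classical theorem of Leshno, Lin, Pinkus and Schocken~\cite{LLPS}, which involves no symmetry.

\begin{THM}[{\cite[Theorem 3.1]{Pinkus}}]\label{thm.classical}
  If $\sigma : \RR \to \RR$ is continuous and not a polynomial, then the linear span of the functions
  $x \mapsto \sigma(w \cdot x + b)$, where $w \in \RR^n$ and $b \in \RR$, is dense in the space of continuous functions
  $\RR^n \to \RR$ for uniform convergence on compact sets.
\end{THM}

We fix a functor $E : \FdnVect \to \FdnVect$ subject to the following assumptions, all taken from~\cite[Section~4]{Mas}.

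\begin{ASSUMPTION}\label{as.delta}
  A natural transformation $\delta : E \Rightarrow EE$ is given.
\end{ASSUMPTION}

\begin{ASSUMPTION}\label{as.hom}
  $E(af + bg) = aE(f) + bE(g)$ for all $a, b \in \RR$ and all parallel morphisms $f$ and $g$.
\end{ASSUMPTION}

\begin{ASSUMPTION}\label{as.lin}
  If $f$ is linear, then so is $E(f)$.
\end{ASSUMPTION}

Assumption~2 of~\cite{Mas} requires in addition that $f \mapsto E(f)$ be continuous, which we shall not need.
Our Assumption~\ref{as.lin} is asserted in~\cite{Mas} just before Assumption~2 and is used in the last step of the proof there.
It is in fact redundant, as we show at the end of the section.

\begin{DEF}[{\cite[Definition 4.3]{Mas}}]
  A coalgebra $\alpha : V \to E(V)$ is an \emph{$(E, \delta)$-comodule} if
  $$
    \delta_V \circ \alpha = E(\alpha) \circ \alpha.
  $$
  A \emph{left $(E, \delta)$-inverse} of a coalgebra $\beta : W \to E(W)$ is a morphism $\gamma : E(W) \to W$ such that
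  $$
    \gamma \circ \beta = \id_W \qquad\text{and}\qquad \beta \circ \gamma = E(\gamma) \circ \delta_W.
  $$
\end{DEF}

\paragraph{Vector neural networks.}
In a vector neural network (see~\cite{Deng,Mas}) the state of a hidden neuron is an element of a space $Z \cong \RR^k$,
and the activation function is a continuous map $\rho : Z \to Z$.

\begin{DEF}
  A map $V \to W$ is \emph{$\VNN^\rho$-computable} if it is a finite sum
  $$
    \sum_{j=1}^d q_j \circ \rho \circ p_j
  $$
  with $p_j : V \to Z$ affine and $q_j : Z \to W$ linear.
\end{DEF}

For $Z = \RR$ these are the ordinary networks with one hidden layer. In general, the sum is the composite $Q \circ \bar\rho \circ P$
of \cite[Definition~4.5]{Mas}, with $P = (p_1, \ldots, p_d)$, $\bar\rho = \rho \times \ldots \times \rho$
and $Q(z_1, \ldots, z_d) = \sum_j q_j(z_j)$.
In~\cite{Mas} the map $P$ is called linear, both in that definition and in the quotation of Theorem~\ref{thm.classical}.
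In both places it has to be understood as affine; the need for a bias was already stressed in~\cite{LLPS}.

\begin{EX}\label{ex.bias}
  Let $E = \ID$ and $V = W = \RR$, let $\delta$, $\alpha$, $\beta$, $\gamma$ be identities, and let $\sigma = \tanh$.
  The constant map $1$ is equivariant and $\{0\}$ is a compact subcoalgebra, but every network without biases vanishes at~$0$.
\end{EX}

The following theorem contains \cite[Theorem~4.6]{Mas}, where $K$ is also required to be a subcoalgebra.

\begin{THM}\label{thm.main}
  Let $\sigma : \RR \to \RR$ be continuous and not a polynomial. Let $\alpha : V \to E(V)$ be a linear $(E, \delta)$-comodule,
  and let $\beta : W \to E(W)$ be a coalgebra with a linear left $(E, \delta)$-inverse $\gamma$.
  Then for every continuous equivariant $\phi : (V, \alpha) \to (W, \beta)$, every compact $K \subseteq V$ and every $\epsilon > 0$,
  some $\VNN^{E(\sigma)}$-computable equivariant map $\ell : (V, \alpha) \to (W, \beta)$ satisfies
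  $\|\phi(x) - \ell(x)\| < \epsilon$ for all $x \in K$.
\end{THM}
\begin{proof}
  Applying Theorem~\ref{thm.classical} to each coordinate of $\phi$, choose ordinary networks $f_1, f_2, \ldots : V \to W$
  with activation $\sigma$ such that
  \begin{equation}\label{eq.fn}
    \|f_n(x) - \phi(x)\| < 1/n \quad\text{whenever } \|x\| \le n.
  \end{equation}
  For continuous $f : V \to W$ put $\Phi(f) = \gamma \circ E(f) \circ \alpha$. Since $\phi$ is equivariant,
  $\Phi(\phi) = \gamma \circ \beta \circ \phi = \phi$. We show that $\ell = \Phi(f_n)$ works for large~$n$.

  \medskip

  Claim~1. $\Phi(f_n)$ is equivariant.

  Proof. By the definition of a left inverse, the naturality of $\delta$ and the comodule law,
  \begin{align*}
    \beta \circ \Phi(f_n) &= E(\gamma) \circ \delta_W \circ E(f_n) \circ \alpha
                           = E(\gamma) \circ EE(f_n) \circ \delta_V \circ \alpha\\
                          &= E(\gamma) \circ EE(f_n) \circ E(\alpha) \circ \alpha
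                           = E(\Phi(f_n)) \circ \alpha. \quad\dashv
  \end{align*}

  Claim~2. $\Phi(f_n)$ is $\VNN^{E(\sigma)}$-computable.

  Proof. Write $f_n = \sum_j q_j \circ \sigma \circ (w_j + b_j)$, where $q_j : \RR \to W$ and $w_j : V \to \RR$ are linear
  and $b_j : V \to \RR$ is constant. By Assumption~\ref{as.hom},
  $$
    \Phi(f_n) = \sum_j \big(\gamma \circ E(q_j)\big) \circ E(\sigma) \circ \big(E(w_j) \circ \alpha + E(b_j) \circ \alpha\big).
  $$
  The maps $\gamma \circ E(q_j)$ and $E(w_j) \circ \alpha$ are linear by Assumption~\ref{as.lin},
  and $E(b_j) = E(b_j \circ 0) = E(b_j) \circ 0$ is constant.~$\dashv$

  \medskip

  Claim~3. $\Phi(f_n) \to \phi$ uniformly on $K$.

  Proof. Put $h_{1/n} = f_n$ and interpolate linearly in $t$ on each interval $[\frac1{n+1}, \frac1n]$.
  Put $h_t = f_1$ for $t \ge 1$ and $h_t = \phi$ for $t \le 0$. The map
  $$
    h : V \times \RR \to W : (x, t) \mapsto h_t(x)
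  $$
  is continuous. This is clear where $t \ne 0$, and at $t = 0$ it holds because \eqref{eq.fn} gives
  $\|h_t(x) - \phi(x)\| < 1/n$ whenever $t \le 1/n$ and $\|x\| \le n$. So we may apply $E$ to~$h$.

  Define $i, c : V \to V \times \RR$ by $i(x) = (x, 0)$ and $c(x) = (0, 1)$. Then $h_t = h \circ (i + tc)$,
  and Assumption~\ref{as.hom} gives
  $$
    \Phi(h_t) = \gamma \circ E(h) \circ \big(E(i) + t E(c)\big) \circ \alpha.
  $$
  The maps $\gamma$, $E(h)$, $E(i)$, $E(c)$ and $\alpha$ are continuous and do not depend on~$t$.
  Hence $(x, t) \mapsto \Phi(h_t)(x)$ is continuous, and therefore uniformly continuous on $K \times [0, 1]$.
  In particular, $\Phi(f_n) = \Phi(h_{1/n})$ tends to $\Phi(h_0) = \phi$ uniformly on~$K$.
\end{proof}

We close with a remark on the setting. In~\cite{Mas}, Assumption~\ref{as.lin} is presented as a consequence of
extending $E$ to topological spaces. That alone does not suffice: conjugating the identity functor by nonlinear
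homeomorphisms produces functors that do not preserve linear maps. The next proposition supplies a justification,
for the original proof as well as for ours. It shows that Theorem~\ref{thm.main} holds under
Assumptions~\ref{as.delta} and~\ref{as.hom} alone. We use the Borsuk--Ulam theorem: every continuous odd map
$S^m \to \RR^m$ has a zero \cite[Theorem~2.1.1]{Matousek}.

\begin{PROP}\label{prop.lin}
  Assumption~\ref{as.hom} implies Assumption~\ref{as.lin}.
\end{PROP}
\begin{proof}
  Let $f : X \to Y$ be linear. Applying $E$ to $f \circ (t\,\id) = tf$ shows that $E(f)$ is homogeneous:
  $E(f)(tu) = tE(f)(u)$ for all $t \in \RR$. To prove additivity, let $\pi_1, \pi_2$ and $\iota_1, \iota_2$ be the projections
  and the injections of $X^2$, and consider the continuous homogeneous maps
  \begin{align*}
    J &: E(X)^2 \to E(X^2) : (u, v) \mapsto E(\iota_1)(u) + E(\iota_2)(v),\\
    T &: E(X^2) \to E(X)^2 : z \mapsto (E(\pi_1)(z), E(\pi_2)(z)).
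  \end{align*}
  Both vanish only at $0$. For $T$ this follows from $J \circ T = E(\iota_1 \circ \pi_1 + \iota_2 \circ \pi_2) = \id$.
  For $J$, apply $E(\pi_1)$ and $E(\pi_2)$ to $E(\iota_1)(u) = E(\iota_2)(-v)$ to get $u = v = 0$.

  Now fix $u, v \in E(X)$. The map $(y, t) \mapsto T(J(y)) - t(u, v)$ from $E(X)^2 \times \RR$ to $E(X)^2$ is continuous and odd,
  so it has a zero $(y, t) \ne (0, 0)$. Here $t \ne 0$, since $T \circ J$ vanishes only at~$0$.
  Thus $z = J(y/t)$ satisfies $T(z) = (u, v)$. Consequently $u + v = E(\pi_1 + \pi_2)(z)$, and
  \[
    E(f)(u + v) = E(f \circ \pi_1 + f \circ \pi_2)(z) = E(f)(u) + E(f)(v). \qedhere
  \]
\end{proof}

\end{document}
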